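\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tF}{\tilde{F}}
\newcommand{\T}{^\top}
\newcommand{\xs}{x^\star}
\newcommand{\ls}{\lambda^\star}
\newcommand{\cs}{\chi^\star}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{standing}[theorem]{Standing Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of Linear Convergence for Tracking-Based Equilibrium Seeking in Aggregative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
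\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Carnevale, Fabiani, Fele, Margellos and Notarstefano that their distributed algorithm Primal-Dual TRADES converges linearly to the variational equilibrium of a strongly monotone aggregative game with affine inequality constraints. The Lyapunov function is the unweighted sum of the squares of (i) the distance to the equilibrium, (ii) the residual of the equilibrium conditions, and (iii) the disagreement among the agents. Its decrease follows from one monotonicity inequality, used twice. No singular perturbation theorem, weighted norm, or matrix inequality is needed. We also give a short proof for the companion algorithm with local constraints. Finally, we show that the primal-dual scheme still converges linearly when the rank condition on the constraint matrix is removed.
\end{abstract}

\section{Introduction}

In an aggregative game, the cost of each agent depends on its own strategy and on an average of contributions from the whole population. When the agents share resources, their strategies are also tied by coupling constraints, and one looks for a generalized Nash equilibrium (GNE). Over a network, no agent sees the average or the constraint violation, so both must be estimated by talking to neighbors.

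Carnevale \emph{et al.}~\cite{trades} introduced two algorithms for this setting: Primal TRADES for local constraints, and Primal-Dual TRADES for coupling constraints $Ax\le b$. Their main result~\cite[Th.~IV.3]{trades} is the linear convergence of the latter when $A$ has full row rank. This paper gives a simpler proof of it.

\subsection{Related work}

The difficulty is that the primal-dual operator is strongly monotone in the strategies but not in the multipliers, so the Euclidean distance to the solution does not by itself certify a linear rate. Qu and Li~\cite{quli} overcame this in continuous-time optimization by adding a primal-dual cross term to the Lyapunov function. They write the dynamics through state-dependent matrices and verify a matrix inequality by Schur complements~\cite[Lemmas~4 and~6]{quli}. Related analyses use integral quadratic constraints~\cite{dhingra} or other quadratic Lyapunov functions~\cite{ding}.

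The proof in~\cite{trades} imports the matrix inequality of~\cite{quli} for a reduced system, solves a Lyapunov equation for a boundary layer system, and joins the two through a singular perturbation theorem. This approach is developed further in~\cite{unifying}. The shortest related argument we know is that of Bianchi, Benenati and Grammatico~\cite{bianchi}. It combines a cross-term norm with a small-gain estimate, but treats equality constraints and a different algorithm. Other distributed schemes for inequality constraints are studied in~\cite{meng} and, again by means of cross terms, in~\cite{lipavel}.

Our starting point is instead the sum of the squared distance and the squared residual. Cherukuri, Mallada, Low and Cort\'es~\cite[Th.~5.1 and Sec.~VI]{cherukuri} used this sum for continuous-time saddle-point dynamics of twice differentiable Lagrangians, obtaining asymptotic stability and, for equality constraints, input-to-state stability. The residual part is Krasovskii's function, applied to primal-dual dynamics in~\cite{feijer}. Our monotonicity inequality is a standard consequence of firm nonexpansiveness; see~\cite{dhingra,ozaslan} for related estimates in optimization. Separating the mean from the disagreement is customary for tracking algorithms~\cite{lixiehong,trades,bianchi}.

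\subsection{Contributions}

We show that distance, residual and disagreement, squared and added with unit weights, form a geometrically decreasing Lyapunov function for the distributed iteration itself. Monotonicity between the iterate and the solution dissipates the primal error and the dual residual. Monotonicity between two consecutive iterates dissipates the primal residual. The rank condition bounds the dual error by these three quantities. Table~\ref{tab} compares this argument with the earlier ones.

The pseudo-gradient is never differentiated. This is useful for games: \cite[Lemma~4]{quli} is stated for symmetric Hessians, whereas the Jacobian of a pseudo-gradient need not be symmetric. The only outside facts we use for the main theorem are the existence of the equilibrium and of its multiplier. The whole proof consists of Section~\ref{sec:avg}, Section~\ref{sec:mainproof}, and the two short lemma proofs in Appendix~A.

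We add two results that the main proof does not need: a direct proof for Primal TRADES~\cite[Th.~III.3]{trades}, and linear convergence of Primal-Dual TRADES for an arbitrary matrix $A$. The latter uses Hoffman's bound, in the spirit of error-bound analyses such as~\cite{ozaslan}.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\cline{2-4}
\multicolumn{1}{c|}{} & \cite{trades} with \cite{quli} & \cite{bianchi} & This paper\\
\hline
Coupling constraints & $Ax\le b$ & $Ax=b$ & $Ax\le b$\\
\hline
Primal-dual norm & Tuned cross term & Tuned cross term & Euclidean\\
\hline
Core estimate & State-dependent matrix inequality & Weighted strong monotonicity & Monotonicity, twice\\
\hline
Effect of the network & Singular perturbation theorem & $2\times2$ small-gain matrix & Completing one square\\
\hline
\end{tabular}
\caption{Ingredients of the convergence proofs.}\label{tab}
\end{table}

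\subsection{Paper organization}

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:primal} treats local constraints. Section~\ref{sec:gne}, which is independent of Section~\ref{sec:primal}, contains the main theorem. The Appendix proves the two lemmas and the extension to arbitrary $A$.

\smallskip
\textit{Notation}: Norms are Euclidean, $\col$ stacks vectors, $[v]_\ell$ is the $\ell$-th entry of $v$, $[v]_+$ is its entrywise positive part, and $P_X$ is the projection onto $X$. For $v=\col(v_1,\dots,v_N)$ with blocks of equal size, we set $\bar v\coloneqq\frac1N\sum_i v_i$ and $v_\perp\coloneqq v-\mathbf 1\bar v$, where $\mathbf 1a\coloneqq\col(a,\dots,a)$. For $\cW\in\R^{N\times N}$, we write $\cW v$ for $(\cW\otimes I)v$. In proofs we omit the iteration index $t$ and mark values at $t+1$ by a superscript $+$. The letter $C$ denotes a positive constant that may change at each occurrence. Constants $C$ and $K_j$ depend only on the game, the network and the parameter $\rho$ below, and never on the step-sizes, on $t$, or on the initial condition.

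\section{Mathematical preliminaries}\label{sec:prelim}

\subsection{Problem definition and main assumptions}

Each agent $i\in\cI\coloneqq\{1,\dots,N\}$ chooses $x_i\in\R^{n_i}$ to minimize $J_i(x_i,\sigma(x))$, where $x\coloneqq\col(x_1,\dots,x_N)\in\R^n$ and
\[
\sigma(x)\coloneqq\frac1N\sum_{i\in\cI}\phi_i(x_i),\qquad \phi_i:\R^{n_i}\to\R^d .
\]
An agent holding an estimate $s_i$ of $\sigma(x)$ evaluates its own gradient as
\[
\tF_i(x_i,s_i)\coloneqq\nabla_1J_i(x_i,s_i)+\tfrac1N\nabla\phi_i(x_i)\nabla_2J_i(x_i,s_i).
\]
Let $\phi(x)$ and $\tF(x,s)$ be the stacks of the $\phi_i(x_i)$ and of the $\tF_i(x_i,s_i)$. The pseudo-gradient of the game is $F(x)\coloneqq\tF(x,\mathbf 1\sigma(x))$.

\begin{standing}[Game]\label{ass:game}
The maps $\tF$ and $\phi$ are Lipschitz continuous, and there is $\mu>0$ such that $(F(x)-F(x'))\T(x-x')\ge\mu\norm{x-x'}^2$ for all $x,x'\in\R^n$.
\end{standing}

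This follows from~\cite[Standing Ass.~II.3]{trades}. There, $\phi_i$ and $(x_i,y)\mapsto\tF_i(x_i,\phi_i(x_i)/N+y)$ are assumed Lipschitz, and it suffices to substitute $y=s_i-\phi_i(x_i)/N$. The network is the same as in~\cite{trades}.

\begin{standing}[Network]\label{ass:net}
The matrix $\cW=[w_{ij}]\in\R^{N\times N}$ is nonnegative and doubly stochastic, with $w_{ii}>0$ for all $i$. The directed graph with edges $\{(j,i)\mid w_{ij}>0\}$ is strongly connected.
\end{standing}

Since $F$ is continuous and strongly monotone, every nonempty closed convex set $S\subseteq\R^n$ contains exactly one point $\xs$ such that
\begin{equation}\label{eq:vi}
F(\xs)\T(x-\xs)\ge0\quad\text{for all }x\in S,
\end{equation}
see~\cite[Th.~2.3.3]{fp}. It is the Nash equilibrium when $S$ is a product of local feasible sets, and the variational GNE (v-GNE) when $S$ is defined by coupling constraints.

\subsection{A basic estimate on averaging and tracking}\label{sec:avg}

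The network enters only through the following well-known fact, proved in Appendix~A.

\begin{lemma}[Perturbed averaging]\label{lem:avg}
There is $\theta\in(0,1)$, depending only on $\cW$, such that $v^+=\cW v+h$ implies
\[
\bar v^+=\bar v+\bar h,\qquad \norm{v_\perp^+}^2\le\theta\norm{v_\perp}^2+\norm{h}^2/(1-\theta).
\]
\end{lemma}

Both algorithms estimate the aggregate by
\begin{equation}\label{eq:tracker}
s^t\coloneqq\phi(x^t)+z^t,\qquad z^{t+1}=\cW z^t+(\cW-I)\phi(x^t),\qquad \bar z^0=0 .
\end{equation}
Thus $s^+=\cW s+\phi(x^+)-\phi(x)$ and $\bar s^0=\sigma(x^0)$. Lemma~\ref{lem:avg} and Lipschitz continuity give, at every iteration,
\begin{equation}\label{eq:track}
\bar s=\sigma(x),\qquad
\norm{s_\perp^+}^2\le\theta\norm{s_\perp}^2+C\norm{x^+-x}^2,\qquad
\norm{\tF(x,s)-F(x)}\le C\norm{s_\perp}.
\end{equation}
Estimation errors will be absorbed by completing a square:
\begin{equation}\label{eq:square}
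a\eta-(1-\theta)\eta^2\le \frac{a^2}{4(1-\theta)}\quad\text{for all }a,\eta\in\R .
\end{equation}

\section{Aggregative games without coupling constraints}\label{sec:primal}

\subsection{Primal TRADES}

Let $X\coloneqq\prod_iX_i$, with each $X_i\subseteq\R^{n_i}$ nonempty, closed and convex, and let $\xs$ solve~\eqref{eq:vi} for $S=X$. Primal TRADES~\cite[Alg.~1]{trades} consists of~\eqref{eq:tracker} and
\begin{equation}\label{eq:primal}
x^{t+1}=x^t+\delta\big(P_X[x^t-\gamma\tF(x^t,s^t)]-x^t\big).
\end{equation}

\begin{theorem}\label{th:primal}
There are $\bar\delta,\bar\gamma>0$ such that, for all $\delta\in(0,\bar\delta)$ and $\gamma\in(0,\bar\gamma)$, every trajectory of~\eqref{eq:tracker},~\eqref{eq:primal} satisfies
\[
\norm{x^t-\xs}^2\le\big(\norm{x^0-\xs}^2+\norm{s^0_\perp}^2\big)\,e^{-\mu\gamma\delta t}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{th:primal}}

Set $u\coloneqq x-\xs$, $\eta\coloneqq\norm{s_\perp}$ and $V\coloneqq\norm{u}^2+\eta^2$, and write~\eqref{eq:primal} as $x^+=x-\delta g$.

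\emph{1. The projected step:} let $D\coloneqq\tF(x,s)-F(\xs)$. By~\eqref{eq:track}, strong monotonicity and $\eta\le\sqrt V$, we have $\norm D^2\le CV$ and $D\T u\ge\mu V-C\eta\sqrt V$. Since $x-g$ is the projection of $x-\gamma\tF(x,s)$ onto $X$ and $\xs\in X$, we have $(g-\gamma\tF(x,s))\T(u-g)\ge0$. Also $F(\xs)\T(u-g)\ge0$ by~\eqref{eq:vi}. Hence $(g-\gamma D)\T(u-g)\ge0$, and
\[
2g\T u\ge\norm g^2+2\gamma D\T u-\gamma^2\norm D^2\ge\norm g^2+2\gamma\mu V-C\gamma\eta\sqrt V-C\gamma^2V .
\]

\emph{2. Decrease of $V$:} by~\eqref{eq:track}, $V^+-V\le-2\delta g\T u+K_1\delta^2\norm g^2-(1-\theta)\eta^2$ for some $K_1\ge1$. For $\delta<\bar\delta\coloneqq1/K_1\le1$, Step~1 and~\eqref{eq:square} give
\[
V^+-V\le\delta\big(-2\gamma\mu V+C\gamma^2V+C\gamma\eta\sqrt V-(1-\theta)\eta^2\big)\le-\delta\gamma(2\mu-K_2\gamma)V .
\]
So $V^+\le(1-\mu\gamma\delta)V$ for $\gamma<\bar\gamma\coloneqq\mu/K_2$.\hfill$\blacksquare$

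\section{Generalized Nash equilibrium problems}\label{sec:gne}

\subsection{Primal-Dual TRADES}

As in~\cite[Sec.~IV]{trades}, there are now no local constraints. The agents share the feasible set $\cC\coloneqq\{x\in\R^n\mid Ax\le b\}$, where $A=[A_1\,\cdots\,A_N]\in\R^{m\times n}$ and $b=\sum_ib_i$.

\begin{assumption}[Feasibility]\label{ass:feas}
$\cC\neq\emptyset$.
\end{assumption}

\begin{assumption}[Full row rank]\label{ass:rank}
$AA\T\succcurlyeq\kappa_1I$ for some $\kappa_1>0$.
\end{assumption}

Let $\xs$ be the v-GNE, i.e., the solution of~\eqref{eq:vi} for $S=\cC$. It minimizes the linear function $F(\xs)\T x$ over $\cC$. By linear programming duality, the set of multipliers
\begin{equation}\label{eq:kkt}
\Lambda\coloneqq\{\xi\in\R^m\mid \xi\ge0,\ \ \xi\T(b-A\xs)=0,\ \ F(\xs)+A\T\xi=0\}
\end{equation}
is therefore nonempty. Fix $\ls\in\Lambda$; it is unique under Assumption~\ref{ass:rank}.

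Fix $\rho>0$, and let $\psi(x)$ be the stack of the vectors $N(A_ix_i-b_i)$. Primal-Dual TRADES~\cite[Alg.~2]{trades} consists of the tracker~\eqref{eq:tracker}, a second tracker
\begin{equation}\label{eq:tracker2}
q^t\coloneqq\psi(x^t)+y^t,\qquad y^{t+1}=\cW y^t+(\cW-I)\psi(x^t),\qquad\bar y^0=0,
\end{equation}
and, with $p_i^t\coloneqq[\lambda_i^t+\rho q_i^t]_+$, the updates
\begin{subequations}\label{eq:pd}
\begin{align}
x_i^{t+1}&=x_i^t-\delta\big(\tF_i(x_i^t,s_i^t)+A_i\T p_i^t\big),\label{eq:pdx}\\
\lambda_i^{t+1}&=\sum_{j\in\cI}w_{ij}\lambda_j^t-\frac\delta\rho\big(\lambda_i^t-p_i^t\big).\label{eq:pdl}
\end{align}
\end{subequations}
Its state is $\omega\coloneqq\col(x,\lambda,z,y)$, and we put $\omega^\star\coloneqq\col(\xs,\mathbf 1\ls,-\phi(\xs)_\perp,-\psi(\xs)_\perp)$.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{ass:feas} and~\ref{ass:rank}, there are $\bar\delta,a_1,a_2>0$ such that, for all $\delta\in(0,\bar\delta)$ and all $\omega^0$ with $\bar z^0=0$ and $\bar y^0=0$, Primal-Dual TRADES satisfies
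\[
\norm{x^t-\xs}\le\norm{\omega^t-\omega^\star}\le a_1\norm{\omega^0-\omega^\star}\,e^{-a_2\delta t}\quad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{remark}
This is~\cite[Th.~IV.3]{trades} together with the global exponential stability asserted in its proof. The hypotheses $\lambda^0\ge0$ and $w_{ii}>\delta/\rho$ made there are not needed. Here and in Theorem~\ref{th:primal} we display the dependence of the exponent on the step-sizes, which is implicit in~\cite{trades}. It cannot be avoided, because $x^t\to x^0$ for each fixed $t$ as $\delta\to0$.
\end{remark}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:mainproof}

The proof has five steps.

\emph{1. The residual and its monotonicity:} for $\chi=\col(x,\xi)\in\R^{n+m}$, define the Lipschitz maps
\begin{equation}\label{eq:T}
\pi(\chi)\coloneqq[\xi+\rho(Ax-b)]_+,\qquad
T(\chi)=\begin{bmatrix}T_x(\chi)\\T_\lambda(\chi)\end{bmatrix}\coloneqq\begin{bmatrix}F(x)+A\T\pi(\chi)\\(\xi-\pi(\chi))/\rho\end{bmatrix}.
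\end{equation}
At $\cs\coloneqq\col(\xs,\ls)$, feasibility and~\eqref{eq:kkt} give $\pi(\cs)=\ls$ and $T(\cs)=0$.

\begin{lemma}\label{lem:mon}
If $\Delta$ denotes the difference of values at any two points of $\R^{n+m}$, then
\[
\Delta T\T\Delta\chi\ge\mu\norm{\Delta x}^2+\rho\norm{\Delta T_\lambda}^2 .
\]
\end{lemma}

\emph{2. The Lyapunov function:} along a trajectory, let $\chi\coloneqq\col(x,\bl)$, and write $T$ and $\pi$ for $T(\chi)$ and $\pi(\chi)$. Define $V$ and $\eta,r\ge0$ by
\begin{align*}
\eta^2&\coloneqq\norm{\lambda_\perp}^2+\norm{s_\perp}^2+\norm{q_\perp}^2,\\
V&\coloneqq\norm{\chi-\cs}^2+\norm T^2+\eta^2,\\
r^2&\coloneqq\norm{x-\xs}^2+\norm T^2+\eta^2 .
\end{align*}
Thus $V=r^2+\norm{\bl-\ls}^2$. By~\eqref{eq:T}, $A\T(\bl-\ls)=T_x+\rho A\T T_\lambda-(F(x)-F(\xs))$, whose norm is at most $Cr$. Assumption~\ref{ass:rank} therefore gives
\begin{equation}\label{eq:eb}
V\le K_3r^2 .
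\end{equation}

\emph{3. The averaged dynamics:} as in~\eqref{eq:track}, the second tracker satisfies $\bar q=Ax-b$ and $\norm{q_\perp^+}^2\le\theta\norm{q_\perp}^2+C\norm{x^+-x}^2$. Hence $\pi=[\bl+\rho\bar q]_+$, so
\begin{equation}\label{eq:local}
\norm{p_i-\pi}\le C\eta,\qquad\norm{(\lambda_i-p_i)/\rho-T_\lambda}\le C\eta\qquad\text{for all }i\in\cI .
\end{equation}
Stacking~\eqref{eq:pdx}, averaging~\eqref{eq:pdl}, and using~\eqref{eq:track} and~\eqref{eq:local}, we obtain
\begin{equation}\label{eq:mean}
\chi^+=\chi-\delta(T+\eps),\qquad\eps=\col(\eps_x,\eps_\lambda),\qquad\norm\eps\le C\eta .
\end{equation}
In particular, $\norm{\chi^+-\chi}\le C\delta r$ and $\norm{T^+-T}\le C\delta r$.

\emph{4. The three terms of $V$:} for the distance, \eqref{eq:eb} and~\eqref{eq:mean} give
\begin{equation}\label{eq:cross}
-\eps\T(\chi-\cs)\le C\eta r .
\end{equation}
Lemma~\ref{lem:mon} for the pair $(\chi,\cs)$ then yields
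\begin{align}
\norm{\chi^+-\cs}^2-\norm{\chi-\cs}^2&=-2\delta(T+\eps)\T(\chi-\cs)+\norm{\chi^+-\chi}^2\notag\\
&\le-2\delta\big(\mu\norm{x-\xs}^2+\rho\norm{T_\lambda}^2\big)+C\delta\eta r+C\delta^2r^2 .\label{eq:d1}
\end{align}
For the residual, apply Lemma~\ref{lem:mon} to the pair $(\chi^+,\chi)$ and divide by $-\delta$. This gives $(T^+-T)\T(T+\eps)\le-\delta\mu\norm{T_x+\eps_x}^2$, and so
\begin{align}
\norm{T^+}^2-\norm T^2&=2(T^+-T)\T T+\norm{T^+-T}^2\notag\\
&\le-2\delta\mu\norm{T_x+\eps_x}^2-2(T^+-T)\T\eps+\norm{T^+-T}^2\notag\\
&\le-2\delta\mu\norm{T_x}^2+C\delta\eta r+C\delta^2r^2 .\label{eq:d2}
\end{align}
For the disagreement, each of $\lambda$, $s$ and $q$ obeys $v^+=\cW v+h$ with $\norm h\le C\delta r$, by~\eqref{eq:local} and~\eqref{eq:mean}. Lemma~\ref{lem:avg} gives
\begin{equation}\label{eq:d3}
(\eta^+)^2-\eta^2\le-(1-\theta)\eta^2+C\delta^2r^2 .
\end{equation}

\emph{5. Adding up:} let $\nu\coloneqq\min\{\mu,\rho\}$. The sum of~\eqref{eq:d1}--\eqref{eq:d3} is
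\begin{align*}
V^+-V&\le-2\nu\delta(r^2-\eta^2)+C\delta\eta r-(1-\theta)\eta^2+C\delta^2r^2\\
&\le-2\nu\delta r^2+K_4\delta^2r^2,
\end{align*}
where we used $2\nu\delta\eta^2\le2\nu\delta\eta r$ and then~\eqref{eq:square} with $a=C\delta r$. Thus, for $\delta<\bar\delta\coloneqq\nu/K_4$,
\begin{equation}\label{eq:descent}
V^+\le V-\nu\delta r^2 .
\end{equation}
By~\eqref{eq:eb}, $V^+\le(1-\nu\delta/K_3)V$, so $V^t\le V^0e^{-2a_2\delta t}$ with $a_2\coloneqq\nu/(2K_3)$.

It remains to return to the original variables. Since $\bar z=0$ and $\bar y=0$ at all times, the last three blocks of $\omega-\omega^\star$ are
\[
\mathbf 1(\bl-\ls)+\lambda_\perp,\qquad s_\perp-(\phi(x)-\phi(\xs))_\perp,\qquad q_\perp-(\psi(x)-\psi(\xs))_\perp .
\]
The first is an orthogonal sum, $\phi$ and $\psi$ are Lipschitz, and $\norm T\le C\norm{\chi-\cs}$. Hence $V/C\le\norm{\omega-\omega^\star}^2\le CV$, which proves the theorem.\hfill$\blacksquare$

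\subsection{Removing the rank condition}

Assumption~\ref{ass:rank} was used only to get~\eqref{eq:cross} and to pass from~\eqref{eq:descent} to a rate. Replacing these two uses gives the next result, proved in Appendix~B. The price is that the prefactor depends on the trajectory in an unspecified way.

\begin{theorem}\label{th:norank}
Under Assumption~\ref{ass:feas} alone, there are $\bar\delta,a_2>0$ with the following property. For all $\delta\in(0,\bar\delta)$ and all $\omega^0$ with $\bar z^0=0$ and $\bar y^0=0$, there is $a_1>0$ such that Primal-Dual TRADES satisfies $\norm{x^t-\xs}\le a_1e^{-a_2\delta t}$ for all $t\ge0$.
\end{theorem}

In particular, $m>n$ is allowed. Polyhedral local constraints can thus be appended to $Ax\le b$ and met asymptotically, an extension suggested in the outlook of~\cite{trades}.

\section{Conclusion and Outlook}

Linear convergence of Primal-Dual TRADES follows from monotonicity and the contraction of averaging, once the squared residual is added to the Lyapunov function. The same function handles rank-deficient constraints. We have not optimized the step-size threshold. We also leave open the primal-dual scheme with local constraints enforced by projection at every iteration.

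\appendices

\section{Proofs of the lemmas}

\emph{Proof of Lemma~\ref{lem:avg}}: working entry by entry, we may assume that the blocks are scalars. Double stochasticity gives $\bar v^+=\bar v+\bar h$ and $v_\perp^+=\cW v_\perp+h_\perp$, as well as
\[
\norm u^2-\norm{\cW u}^2=\sum_{i,j}w_{ij}\big(u_j-[\cW u]_i\big)^2\quad\text{for all }u\in\R^N .
\]
Since $w_{ii}>0$, the right side vanishes only if $u_j=u_i$ along every edge, i.e., only if $u$ is constant. By compactness, there is $\theta\in(0,1)$ with $\norm{\cW u}\le\theta\norm u$ whenever $\bar u=0$. Hence $\norm{v_\perp^+}\le\theta\norm{v_\perp}+(1-\theta)\frac{\norm h}{1-\theta}$, and the claim follows from convexity of the square.\hfill$\blacksquare$

\smallskip
\emph{Proof of Lemma~\ref{lem:mon}}: the scalar function $[\cdot]_+$ is nondecreasing and $1$-Lipschitz, so $\Delta\pi\T(\Delta\xi+\rho A\Delta x-\Delta\pi)\ge0$. Since $\Delta\xi=\Delta\pi+\rho\Delta T_\lambda$, this says that $\Delta\pi\T(A\Delta x+\Delta T_\lambda)\ge0$. Therefore
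\begin{align*}
\Delta T\T\Delta\chi&=(\Delta F+A\T\Delta\pi)\T\Delta x+\Delta T_\lambda\T(\Delta\pi+\rho\Delta T_\lambda)\\
&=\Delta F\T\Delta x+\Delta\pi\T(A\Delta x+\Delta T_\lambda)+\rho\norm{\Delta T_\lambda}^2
\ge\mu\norm{\Delta x}^2+\rho\norm{\Delta T_\lambda}^2.\tag*{$\blacksquare$}
\end{align*}

\section{Proof of Theorem~\ref{th:norank}}

We keep the notation of Section~\ref{sec:mainproof}, with $\ls\in\Lambda$ arbitrary. No constant below depends on $\ls$.

\emph{1. Inequality~\eqref{eq:cross} still holds:} we have $\eps_\lambda=(\pi-\bar p)/\rho$ and $\bl=\pi+\rho T_\lambda$, so
\[
-\eps\T(\chi-\cs)=-\eps_x\T(x-\xs)-\rho\eps_\lambda\T T_\lambda+\tfrac1\rho(\bar p-\pi)\T(\pi-\ls).
\]
The first two terms are at most $C\eta r$. Convexity of $[\cdot]_+$ gives $\bar p\ge\pi$, hence $(\bar p-\pi)\T\ls\ge0$. If $[\bar p]_\ell\ne[\pi]_\ell$, then $[\lambda_i+\rho q_i]_\ell<0$ for some $i$, so $[\pi]_\ell=[\pi-p_i]_\ell\le C\eta$ by~\eqref{eq:local}. Thus $(\bar p-\pi)\T\pi\le C\eta^2\le C\eta r$. This proves~\eqref{eq:cross}, and with it~\eqref{eq:descent}.

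Let $U\coloneqq r^2+\dist(\bl,\Lambda)^2$. At each iteration, apply~\eqref{eq:descent} with $\ls$ the point of $\Lambda$ nearest to $\bl$. This gives $U^+\le U-\nu\delta r^2$, and in particular $r^t\to0$.

\emph{2. Eventually $U\le K_5r^2$:} Hoffman's theorem~\cite{hoffman} states that, for a nonempty polyhedron $P=\{v\mid Gv\le g,\ Ev=e\}$, there is $H>0$ such that $\dist(v,P)\le H(\norm{[Gv-g]_+}+\norm{Ev-e})$ for all $v$. We apply it to $P=\Lambda$ and $v=\pi$.

If $[\pi]_\ell>0$, then $[T_\lambda]_\ell=[b-Ax]_\ell$ by~\eqref{eq:T}, so $0\le[b-A\xs]_\ell\le Cr$. Since $r^t\to0$, from some iteration $t_0$ on this forces $[b-A\xs]_\ell=0$. Then $\pi$ meets the first two conditions in~\eqref{eq:kkt} exactly. It violates the third by
\[
\norm{F(\xs)+A\T\pi}=\norm{T_x-(F(x)-F(\xs))}\le Cr .
\]
Hence $\dist(\bl,\Lambda)\le\rho\norm{T_\lambda}+\dist(\pi,\Lambda)\le Cr$, i.e., $U\le K_5r^2$ for $t\ge t_0$. Together with Step~1, this gives $\norm{x^t-\xs}^2\le U^t\le U^0e^{-\nu\delta(t-t_0)/K_5}$ for all $t\ge0$.\hfill$\blacksquare$

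\end{document}
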